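# A Sharp Decentralized Angle Bound for Distributed Power Sharing in Lossy Inverter Based Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ojo, Watson, Laib and Lestas introduced a distributed secondary controller for power sharing among grid-forming inverters. Their stability theorem allows lossy lines, but it concerns a linearized static model, and the angles it admits can shrink as $n^{-2}$ in a network of $n$ buses. For constant impedance loads and a net inductive shunt at every bus, we replace their test by one explicit inequality per bus. The inequality involves neither the lines, the communication graph nor the size of the network. It also gives exponential convergence of the nonlinear angle dynamics from an explicit region, for every secondary gain, when the electrical variables are quasi-static. With the full line and inverter dynamics we obtain local stability for strictly passive inverters under a further gain condition. When the product of the droop and damping gains is the same at all inverters, the angle bound is the best possible in terms of the bus parameters it uses. At zero angles, the permitted mismatch in this product is also the best possible.

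**Index Terms.** Microgrids, grid-forming inverters, secondary control, lossy networks, passivity.

## I. INTRODUCTION

Inverters in an autonomous microgrid have to share the load while the network around them changes. Stability conditions are therefore most useful when each bus can check them alone. Line losses make such conditions difficult to obtain for secondary control, since they destroy the symmetry on which energy functions rely.

Ojo, Watson, Laib and Lestas [1] combine an angle droop law with a consensus update of its setpoints. Their primary layer has a decentralized passivity certificate. For the secondary layer, [1, Theorem 3] asserts convergence of a linearized static model if all inverters have the same ratio of damping gain to droop gain and the equilibrium angles are small enough. Smallness is measured by a centralized perturbation test against a spectral gap.

In this paper we determine how small the angles must be if stability is to hold on every network. Let $r_j+\mathbf jx_j$ be the coupling impedance of inverter $j$, and let $b_j>0$ be the inductive shunt susceptance at its bus. If the *product* of the two gains is the same at all inverters, the condition on the angle $\delta_j$ is

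$$\sin^2(\delta_j/2)<b_j\,(x_j\cos\delta_j-r_j|\sin\delta_j|).$$

*Literature review:* The controller of [1] is a form of distributed averaging integral control [2]. Convergence of such schemes is known for lossless lines [2], [3], for a common resistance to reactance ratio [4], and for general stable grids when the controller is sufficiently slow [5]. Different secondary controllers are analysed in [6], for lossy networks, and in [7], for large signals and lossless lines. We know of no later improvement of [1, Theorem 3].

Decentralized certificates for lossy AC grids whose devices interact only through the lines are developed in [8], [9]. From this line of work we take the reactive power inequality for an RL line [8, Lemma 6], and the idea of using different inequalities in different frequency ranges. Our nonlinear argument is of contraction type [10]. For DC microgrids, [11, Appendix C] shows by example that unequal ratings can destabilize current sharing. For lossless networks with identical circuit parameters at all buses and zero angles, our gain tolerance reduces to Strang's bound for symmetrized matrix products [12].

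*Paper Contributions:* For constant impedance loads and $b_j>0$, we prove the following.

1. An explicit bus condition gives convergence of the static model and regional convergence of the nonlinear angle model. It holds for all line impedances, connected undirected communication graphs and secondary gains (Theorem 1).
2. For strictly passive inverters, it gives local exponential stability of the full model under a gain condition formed from bus constants and the largest Laplacian eigenvalue (Theorem 2).
3. Neither the angle bound for equal gain products nor the gain tolerance at zero angles can be enlarged (Theorem 3). In particular, the common ratio rule of [1] does not ensure stability when the droop gains differ.

We also correct a sign in the static model of [1]. Our convergence result for that model holds with either sign.

*Paper outline:* Section II recalls the models. Sections III and IV state the stability and sharpness results, section V gives an example, and section VI concludes. Proofs are in the appendices.

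*Notation:* Let $\mathbf j=\sqrt{-1}$, let $\mathbf 1$ be the vector of ones, and let

$$\mathbf e=\begin{bmatrix}1\\0\end{bmatrix},\quad \mathbf e_2=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad T(\delta)=\begin{bmatrix}\cos\delta&-\sin\delta\\ \sin\delta&\cos\delta\end{bmatrix}.$$

Note that $T'=J^\top T$. A scalar added to a matrix stands for that multiple of the identity $\mathbf I$. The superscripts $*$, $H$ and $\dagger$ denote equilibrium values, conjugate transposes and pseudoinverses. A tilde denotes a deviation from equilibrium, and $|\cdot|$ is the Euclidean norm. A real matrix is *accretive* if its symmetric part is positive definite. This property is preserved by sums, inverses and congruences.

## II. MODELS AND PRELIMINARIES

### A. Network model

We use the model of [1], written in a common frame rotating at frequency $\omega_0$. The network is a connected graph with $n\ge2$ buses and incidence matrix $\mathcal B$. Bus $j$ has voltage $v_j$, inverter current $i_j$ and load current $i_{\ell j}$. Line $e$ carries the current $f_e$. All of these lie in $\mathbb R^2$. With $w_j=\sum_e\mathcal B_{je}f_e$,

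$$C_j\dot v_j=(-G_j+\omega_0C_jJ)v_j+i_j-i_{\ell j}-w_j,\tag{1a}$$

$$L_{\ell j}\dot i_{\ell j}=(-R_{\ell j}+\omega_0L_{\ell j}J)i_{\ell j}+v_j,\tag{1b}$$

$$L_e\dot f_e=(-R_e+\omega_0L_eJ)f_e+\textstyle\sum_j\mathcal B_{je}v_j.\tag{1c}$$

All circuit parameters are positive. The shunt admittance of bus $j$ is

$$g_j-\mathbf jb_j=G_j+\mathbf j\omega_0C_j+(R_{\ell j}+\mathbf j\omega_0L_{\ell j})^{-1}.\tag{2}$$

**Assumption 1.** $b_j>0$ for all $j$.

An inductive sign pattern is also used in the proof of [1, Lemma 1].

### B. Inverter model and control policy

Inverter $j$ has output voltage $v_{oj}$, voltage integrator $\beta_j$ and angle $\delta_j$. With $x_j=\omega_0L_{cj}$, nominal voltage $V_n>0$ and voltage droop gain $n_{q,j}\ge0$,

$$L_{cj}\dot i_j=(-r_j+x_jJ)i_j+v_{oj}-v_j,\qquad \dot\beta_j=v_{oj}-V_nT(\delta_j)\mathbf e-n_{q,j}\mathbf e_2i_j.\tag{3}$$

Its state $y_j$ consists of $\delta_j,i_j,\beta_j,v_{oj}$ and the other states of the DC link, filter and inner loop. The equations not displayed are smooth and involve only $y_j$. We do not need their form.

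Let $i_D=\operatorname{col}(\mathbf e^\top i_j)$, and let $k_p,k_I$ be the positive diagonal matrices of droop and damping gains. The angles and the setpoints $\chi$ obey

$$\dot\delta=-k_pi_D-k_I\delta+\chi,\qquad \dot\chi=-\alpha\mathcal L(\chi-k_I\delta),\tag{4}$$

where $\alpha>0$. In [1], $\mathcal L=\mathcal B\mathcal B^\top$. We allow the Laplacian of any connected undirected graph on the buses with positive weights.

The sum $\mathbf 1^\top\chi$ is conserved. At every equilibrium $k_pi_D$ is a multiple of $\mathbf 1$, which is the current sharing property of [1]. We call the complete system the *full model*.

### C. Reduced models

When the electrical variables are at steady state,

$$\begin{aligned}v_j&=V_nT(\delta_j)\mathbf e-(r_j-x_jJ-n_{q,j}\mathbf e_2)i_j,\\ w_j&=i_j-(g_j+b_jJ)v_j,\qquad (R_e-\omega_0L_eJ)f_e=\textstyle\sum_j\mathcal B_{je}v_j.\end{aligned}\tag{5}$$

These equations determine a smooth function $i_D(\delta)$ (Appendix A). As in [1], we write its Jacobian as $V_nF(\delta)$. The *angle model* is the nonlinear system (4) with $i_D=i_D(\delta)$. Setting also $\dot\delta=0$ and linearizing gives the *static model*

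$$\dot{\tilde\chi}=-\alpha\mathcal L\mathcal M(\delta^*)\tilde\chi,\qquad \mathcal M(\delta)=\mathbf I-k_I\big(k_I+V_nk_pF(\delta)\big)^{-1}.\tag{6}$$

**Remark 1.** Theorem 3 of [1] is stated with $\mathcal M_+=\mathbf I+k_I(k_I+V_nk_pF)^{-1}$ in place of $\mathcal M$. The difference arises in [1, Appendix C], where $\chi$ enters the angle equation with the sign opposite to that in the control law. The matrix that follows from (4) is $\mathcal M$.

### D. Passivity

The linearization of inverter $j$ has the form

$$\dot{\tilde y}_j=A_j\tilde y_j-L_{cj}^{-1}\Xi_j^\top\tilde v_j+\mathbf d\,\tilde\chi_j,\qquad \tilde i_j=\Xi_j\tilde y_j,$$

where $\Xi_j$ selects the current and $\mathbf d$ is the unit vector of the angle coordinate. The next assumption is the strict passivity condition of [1, Proposition 1]. We use it only for the full model.

**Assumption 2.** For each $j$ there are $P_j=P_j^\top>0$ and $\epsilon_j>0$ such that

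$$P_jA_j+A_j^\top P_j\le-\epsilon_jP_j,\qquad P_j\Xi_j^\top=L_{cj}\Xi_j^\top.\tag{7}$$

## III. STABILITY OF THE SECONDARY CONTROL SCHEME

### A. Static and angle models

Fix any $\kappa>0$ and put

$$\gamma_j=k_{p,j}k_{I,j}/\kappa,\qquad a_j=1+2b_jx_j,\qquad \rho_j=2b_jr_j.$$

Let $\mathcal D$ be the set of $\delta\in(-\pi/2,\pi/2)^n$ such that

$$a_j\cos\delta_j-\rho_j|\sin\delta_j|>\tfrac12(\gamma_j+\gamma_j^{-1})\qquad\text{for all }j.\tag{8}$$

Under Assumption 1, $\mathcal D$ is nonempty exactly when $a_j>\frac12(\gamma_j+\gamma_j^{-1})$ for all $j$. It is then the box $|\delta_j|<\theta_j$, where

$$\theta_j=\arccos\frac{\gamma_j+\gamma_j^{-1}}{2\sqrt{a_j^2+\rho_j^2}}-\arctan\frac{\rho_j}{a_j}.\tag{9}$$

The choice $k_{I,j}=\kappa/k_{p,j}$ gives $\gamma_j=1$, so it makes $\mathcal D$ nonempty for any sharing ratios. In this case (8) is the inequality in the introduction.

**Theorem 1.** *Let Assumption 1 hold. The following statements hold for all line parameters, all $n_{q,j}\ge0$, all $\mathcal L$ as above and all $\alpha>0$.*

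*(i) If $\delta^*\in\mathcal D$, then (6) is well defined and each of its trajectories converges exponentially to an equilibrium. The same is true with $\mathcal M_+$ in place of $\mathcal M$.*

*(ii) Each trajectory of the angle model whose angles remain in a compact subset of $\mathcal D$ converges exponentially to an equilibrium. For each value of $\mathbf 1^\top\chi$ there is at most one equilibrium with angles in $\mathcal D$.*

*(iii) Such an equilibrium attracts exponentially every initial state of the angle model with $\mathbf 1^\top\tilde\chi=0$ and*

$$\tilde\delta^\top k_I\tilde\delta+\alpha^{-1}\tilde\chi^\top\mathcal L^\dagger\tilde\chi<\min_j k_{I,j}\big(\theta_j-|\delta_j^*|\big)^2.\tag{10}$$

The proof is given in Appendix A.

**Remark 2 (Comparison with [1]).** With either sign, the test in [1] requires $\|\mathcal L(\mathcal M(\delta^*)-\mathcal M(0))\|_2$ to be less than the smallest nonzero eigenvalue of $\mathcal L\mathcal M(0)$, divided by a condition number.

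Consider an even ring of identical buses and lines, with $\delta^*=\theta\mathbf 1$. All these matrices are then functions of $\mathcal L$, and the eigenvalue in question is at most $8\pi^2/n^2$. On the alternating vector, $F$ acts as the scalar (20) below, with the factor $2$ in the definition of $R'+\mathbf jX'$ replaced by $4$. This scalar is independent of $n$ and has nonzero derivative at $\theta=0$. Hence the interval around zero accepted by the test has length $O(n^{-2})$, whereas (9) is independent of $n$. On a particular small network, the test of [1] may accept larger angles than (9).

### B. Full model

We now restore the line and inverter dynamics and fix an equilibrium. A *local mode* of bus $j$ at $s\in\mathbb C$ is a complex vector $(\tilde y_j,\tilde v_j,\tilde i_{\ell j},\tilde w_j)$ that satisfies the following linearized equations with $d/dt$ replaced by $s$: (1a), (1b), and all inverter equations except the one for $\dot\delta_j$.

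Let $\sigma_j\in(0,\omega_0]$ be a number such that

$$\operatorname{Re}\big(\gamma_jV_n\tilde\delta_j^H\tilde i_{D,j}-\tilde w_j^HJ\tilde v_j\big)>0\tag{11}$$

for every nonzero local mode with $|s|\le\sigma_j$. Put $\sigma=\min_j\sigma_j$, $\bar k_I=\max_jk_{I,j}$ and

$$h=2\max_j\sqrt{\frac{\mathbf d^\top P_j\mathbf d}{\epsilon_j}}\;\max_j\frac{k_{p,j}}{\sqrt{\epsilon_jL_{cj}}}.\tag{12}$$

For fixed $\kappa$, each term in these minima and maxima depends only on the parameters and operating point of one bus.

**Theorem 2.** *Let Assumptions 1 and 2 hold at an equilibrium of the full model with $\delta^*\in\mathcal D$. Then the numbers $\sigma_j$ exist. If*

$$\frac{\sigma}{\alpha\lambda_{\max}(\mathcal L)}+\frac{\sigma}{\sigma+\bar k_I}\ge\sqrt2\,h,\tag{13}$$

*then the equilibrium is locally exponentially stable within the invariant hyperplane $\mathbf 1^\top\chi=\mathbf 1^\top\chi^*$.*

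The proof is given in Appendix B.

**Remark 3.** If the weighted communication degrees are at most $d_{\max}$, then $\lambda_{\max}(\mathcal L)\le2d_{\max}$. Thus (13) holds for $\alpha\le\sigma/(2\sqrt2\,h\,d_{\max})$. This quantifies the timescale separation assumed in [1], without reference to $n$ or the lines.

**Remark 4.** If $\sqrt2h\le\sigma/(\sigma+\bar k_I)$, every $\alpha>0$ is allowed. This can always be arranged if each inverter, with its angle frozen, satisfies (7) with some matrix $P_j^0$.

To see this, multiply $k_p$ and $\kappa$ by $c>0$, and adjust $\chi^*$ to retain the electrical operating point. This leaves $\gamma_j$ and $\sigma_j$ unchanged. By a Schur complement, $P_j=\operatorname{blkdiag}(p_j,P_j^0)$ satisfies $P_jA_j+A_j^\top P_j<0$ at $c=0$ if $p_j$ is large. So (7) holds with fixed $P_j,\epsilon_j$ for all small $c$, and $h=O(c)$.

## IV. SHARPNESS OF THE STABILITY CONDITION

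Condition (8) limits both the angles and the mismatch in the gain products. We show that each limit is exact when the other effect is absent. For a bus with parameters $r,x,b,n_q$, let $\hat\theta\in(0,\pi/2)$ be the solution of

$$\big(1+2b(x+n_q)\big)\cos\hat\theta-2br\sin\hat\theta=1.\tag{14}$$

**Theorem 3.** *Let $\mathcal L=\mathcal B\mathcal B^\top$.*

*(i) Consider a bus with any gains, $b>0$ and $g<b\cot(\hat\theta/2)$. For every $\varepsilon>0$, two copies of it can be joined by a line so that an equilibrium with $\delta_1^*=\delta_2^*\in(\hat\theta,\hat\theta+\varepsilon)$ is unstable for every $\alpha>0$, in both the static and angle models. Any corresponding equilibrium of the full model at which Assumption 2 holds is also unstable.*

*(ii) Let $\mu>0$. Consider two gain pairs whose products $k_pk_I$ have ratio $\lambda^2$, where*

$$\tfrac12(\lambda+\lambda^{-1})>1+2\mu.$$

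*There is a microgrid using only these pairs, with $b_jx_j=\mu$ at every bus, that has an unstable equilibrium with $\delta^*=0$. The instability holds in the static model for every $\alpha>0$, and in the angle model for all sufficiently small $\alpha>0$.*

The proof is given in Appendix C.

**Remark 5.** At $n_q=0$, the angle $\hat\theta$ equals (9) with $\gamma_j=1$, and it is continuous in $n_q$. Thus no larger bound on $|\delta_j^*|$ depending only on $r_j,x_j,b_j$ is valid for all networks. If the inequality in (ii) is strictly reversed, then taking $\kappa$ to be the geometric mean of the two products gives $0\in\mathcal D$. So that threshold is exact as well. We do not claim that (8) is necessary on a given network.

**Remark 6 (The common ratio rule).** Since $\mu$ can be arbitrarily small, any two gain pairs with different products are unstable at $\delta^*=0$ on some network satisfying Assumption 1. This includes the rule $k_I=\tau k_p$ of [1] whenever two droop gains differ. The proof of [1, Lemma 1] commutes $k_p$ with $F$, which is not valid in general for unequal gains.

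The rule also fails for $\mathcal M_+$. Take two lossless buses with the same circuit parameters and $k_{p,1}=6k_{p,2}$. As $x$, $b$ and the line reactance tend to zero, $\mathcal M_+(0)\to\mathbf I+\frac12k_p\mathbf 1\mathbf 1^\top k_p^{-1}$. Hence $\operatorname{tr}\mathcal L\mathcal M_+(0)\to-1/12$. Small losses can then be added as in Appendix C.

## V. NUMERICAL EXAMPLE

We use the inverters and impedance loads of [1, Table I]. The constant power loads in the simulations of [1] lie outside the model (1) and are omitted. The gains are identical, $r_j=0.2\,\Omega$ and $x_j=0.628\,\Omega$. Formula (9) gives the following values.

| Bus | 1, 3 | 2 | 4 | 5 |
|---|---|---|---|---|
| $b_j$ (mS) | 19.2 | 22.5 | 16.0 | 9.42 |
| $\theta_j$ (rad) | 0.210 | 0.226 | 0.193 | 0.149 |

These bounds hold for any number of such buses, joined by any lines. For bus 5, the gain $n_q=0.078$ gives $\hat\theta=0.159$ rad. Also $g=0.039$ S is less than $b\cot(\hat\theta/2)=0.119$ S, so Theorem 3(i) applies. The best uniform angle bound for this equipment therefore lies between $0.149$ and $0.159$ rad.

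On the five-bus ring of [1], the smallest nonzero eigenvalue of $\alpha\mathcal L$ is about $920\,\mathrm s^{-1}$, while $k_{I,j}=40\,\mathrm s^{-1}$. The secondary gain used there is thus not small. Theorem 1 covers it in the angle model. We have not evaluated the full model condition (13) for this example.

## VI. CONCLUSION

For constant impedance loads and net inductive shunts, one inequality per bus certifies the secondary controller of [1] in the static and nonlinear angle models, on any lossy network. With inverter passivity and the gain condition (13), it also certifies the full model locally. The angle bound for equal gain products and the gain tolerance at zero angles are both optimal. For design, the damping gain should be chosen inversely proportional to the droop gain.

## APPENDIX A: PROOF OF THEOREM 1

Linearize (5) at $\delta$, put $t_j=V_n\tilde\delta_j$, and omit the tildes on the electrical variables. Then $u_j:=Jv_j$ is given by

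$$u_j=t_jT(\delta_j)\mathbf e-K_ji_j,\qquad K_j=\begin{bmatrix}x_j&r_j\\-r_j&x_j+n_{q,j}\end{bmatrix}.$$

The last two equations of (5) give the reactive power balance

$$\sum_j\big(i_j^\top u_j-b_j|u_j|^2\big)=\sum_jw_j^\top Jv_j=\sum_e\omega_0L_e|f_e|^2.\tag{15}$$

Each $K_j$ is accretive. Hence, for $t=0$, (15) forces all currents and voltages to vanish. The square linear system (5) is therefore uniquely solvable, and in its linearization $i_D=F(\delta)t$.

**Lemma 1.** *Let Assumption 1 hold and let $\delta\in\mathcal D$. Then each quadratic form*

$$q_j(t_j,i_j)=\gamma_jt_j\,\mathbf e^\top i_j-i_j^\top u_j+b_j|u_j|^2\tag{16}$$

*is positive definite on $\mathbb R^3$, and $k_Ik_pF(\delta)$ is accretive.*

*Proof.* Drop the index $j$ and write $c=\cos\delta>0$ and $s=\sin\delta$. Define

$$\eta=2bn_q,\quad A=ac-\rho s,\quad S=as+\rho c,\quad E=2\gamma A-1-\gamma^2,\quad B=2A-\gamma.$$

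By (8), $E>0$, $A>1$ and $0<B<2A$. Also $Ac+Ss=a$ and $Sc-As=\rho$.

Substituting $i=2b\xi$ gives

$$q/b=|t\mathbf e-T^\top(\mathbf I+2bK)\xi|^2-|\xi|^2+2\gamma t\xi_1,\qquad T^\top(\mathbf I+2bK)=\begin{bmatrix}A&S+\eta s\\-S&A+\eta c\end{bmatrix}.$$

Completing the square in $t$, we obtain

$$q/b=\big(t-(A-\gamma)\xi_1-(S+\eta s)\xi_2\big)^2+\xi^\top Q\xi,$$

where $Q$ is symmetric, with entries

$$Q_{11}=S^2+E,\qquad Q_{12}=-S(A-\gamma)-\eta(Sc-\gamma s),\qquad Q_{22}=(A+\eta c)^2-1.$$

Since $Q_{11}>0$, it remains to show that $\det Q>0$ for all $\eta\ge0$. Expansion gives $\det Q=d_0+2d_1\eta+d_2\eta^2$, with

$$d_0=E(A^2+S^2-1),\qquad d_2=2\gamma ac-c^2-\gamma^2,$$

$$c\,d_1=Ac^2E+\gamma(\rho+As)(\rho+Bs).$$

We have $d_0>0$. We also have $d_2>0$, because (8) implies $2\gamma ac>1+\gamma^2$. If $s\ge0$, then $d_1>0$.

If $s<0$, then (8) reads $A-2\rho|s|>\frac12(\gamma+\gamma^{-1})$. This implies

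$$A>2\rho|s|,\qquad B>4\rho|s|,\qquad E>4\gamma\rho|s|.$$

When $s^2\ge1/2$, both $\rho+As$ and $\rho+Bs$ are therefore nonpositive, and $d_1>0$. When $s^2<1/2$, we use $c^2>1/2$ and $A>B/2$ to obtain

$$\frac{c\,d_1}{\gamma}\ge\rho^2+(A-B)\rho|s|+ABs^2\ge\rho^2-\tfrac12B\rho|s|+\tfrac12B^2s^2\ge0.$$

Thus $q$ is positive definite in every case.

Finally, summing (16) and using (15) gives, for $t\ne0$,

$$\kappa^{-1}t^\top k_Ik_pF(\delta)t=\sum_jq_j+\sum_e\omega_0L_e|f_e|^2>0.\qquad\blacksquare$$

We now prove the theorem.

*(i)* By Lemma 1, the matrix

$$\mathcal A=V_nk_pFk_I^{-1}=V_nk_I^{-1}(k_Ik_pF)k_I^{-1}$$

is accretive. Hence so are $\mathcal M=(\mathbf I+\mathcal A^{-1})^{-1}$ and $\mathcal M_+=\mathbf I+(\mathbf I+\mathcal A)^{-1}$. The velocity $\zeta=\dot{\tilde\chi}$ is orthogonal to $\mathbf 1$ and satisfies (6), so

$$\tfrac{d}{dt}\,\zeta^\top\mathcal L^\dagger\zeta=-2\alpha\,\zeta^\top\mathcal M\zeta.$$

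Thus $\zeta$ decays exponentially, and $\tilde\chi$ converges exponentially to an equilibrium. The same argument applies to $\mathcal M_+$.

*(ii)* Consider the linear system, with a possibly time-varying matrix $\hat F$,

$$\dot\psi=-V_nk_p\hat F\psi-k_I\psi+\zeta,\qquad\dot\zeta=-\alpha\mathcal L(\zeta-k_I\psi),\qquad\mathbf 1^\top\zeta=0.$$

The positive definite function $W=\psi^\top k_I\psi+\alpha^{-1}\zeta^\top\mathcal L^\dagger\zeta$ satisfies

$$\dot W=-2V_n\psi^\top k_Ik_p\hat F\psi-2|\zeta-k_I\psi|^2.\tag{17}$$

Suppose that $\hat F$ is at all times an average of values of $F$ on a fixed compact subset of $\mathcal D$. Lemma 1 and compactness then give $\dot W\le-c_0W$ for some $c_0>0$.

The velocity $(\dot\delta,\dot\chi)$ of the angle model solves this system with $\hat F=F(\delta)$. It therefore decays exponentially, which proves the convergence claim.

The difference of two solutions with equal $\mathbf 1^\top\chi$ also solves this system. In that case $\hat F$ is the average of $F$ over the segment joining their angles. Since $\mathcal D$ is convex, two equilibria with angles in $\mathcal D$ and equal $\mathbf 1^\top\chi$ give $0=\dot W\le-c_0W$. They therefore coincide.

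*(iii)* Apply (17) to $(\psi,\zeta)=(\tilde\delta,\tilde\chi)$. Choose $W_1$ strictly between the two sides of (10). As long as $W\le W_1$, the angles lie in a fixed compact box that is centred at $\delta^*$ and contained in $\mathcal D$. Hence $\dot W\le-c_0W$ there. So $W$ never reaches $W_1$, and it decays exponentially. $\blacksquare$

## APPENDIX B: PROOF OF THEOREM 2

We omit tildes and write $\|y_j\|^2=y_j^HP_jy_j$.

*Existence of $\sigma_j$.* A local mode at $s=0$ satisfies the linearizations of the first two equations of (5). The left side of (11) is then the sum of $q_j$ evaluated at the real and imaginary parts of $(V_n\delta_j,i_j)$. By Lemma 1, it is positive unless $\delta_j=0$ and $i_j=0$.

In that case $v_j$, $i_{\ell j}$ and $w_j$ vanish. The angle row of $A_jy_j$ vanishes too, so $A_jy_j=0$. Since $A_j$ is Hurwitz by (7), $y_j=0$. Thus (11) holds for all nonzero local modes at $s=0$.

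If no $\sigma_j$ existed, there would be unit local modes violating (11) at points $s\to0$. A subsequence would converge to a unit local mode violating (11) at $s=0$, a contradiction.

*Eigenvalues.* Suppose that the linearization restricted to $\mathbf 1^\top\chi=0$ has an eigenvalue $s$ with $\operatorname{Re}s\ge0$, and fix an eigenvector. We may assume $\operatorname{Im}s\ge0$. With $z=\chi-k_I\delta$, (4) gives

$$s\delta=z-k_pi_D,\qquad \chi^Hz=-\frac s\alpha\,\chi^H\mathcal L^\dagger\chi.\tag{18}$$

*Case $|s|\le\sigma$.* By (18),

$$\operatorname{Re}\delta^Hk_Ik_pi_D=-|z|^2-(\operatorname{Re}s)\big(\delta^Hk_I\delta+\alpha^{-1}\chi^H\mathcal L^\dagger\chi\big)\le-|z|^2.$$

Since $f_e^HJf_e$ is imaginary and $|s|\le\omega_0$, (1c) gives

$$\operatorname{Re}\sum_jw_j^HJv_j=\sum_e\operatorname{Re}f_e^H\big((R_e+sL_e)J+\omega_0L_e\big)f_e\ge\sum_e(\omega_0-|s|)L_e|f_e|^2\ge0.$$

The left sides of (11) therefore sum to at most $-V_n|z|^2/\kappa$. Hence every local mode vanishes and $z=0$, so $\chi=0$. Then (1c) and $R_e>0$ give $f_e=0$. The eigenvector is zero, a contradiction.

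*Case $|s|>\sigma$.* From (1),

$$\operatorname{Re}\sum_ji_j^Hv_j\ge\sum_j\big(G_j|v_j|^2+R_{\ell j}|i_{\ell j}|^2\big)+\sum_eR_e|f_e|^2.$$

From (7) and $\operatorname{Re}s\ge0$,

$$\sum_j\epsilon_j\|y_j\|^2+2\operatorname{Re}\sum_ji_j^Hv_j\le2\sum_j\sqrt{\mathbf d^\top P_j\mathbf d}\,\|y_j\|\,|\chi_j|.\tag{19}$$

If $\chi=0$, these two inequalities force all states to vanish. So $\chi\ne0$.

The equality in (7) makes $P_j$ block diagonal, with block $L_{cj}\mathbf I$ for the current. Hence $\|y_j\|^2\ge L_{cj}|i_j|^2$. Applying the Cauchy–Schwarz inequality in (19) now yields $|k_pi_D|\le h|\chi|$.

The angle equation gives $z_j=(s\chi_j+k_{I,j}k_{p,j}i_{D,j})/(s+k_{I,j})$. Substituting this in (18),

$$\frac s\alpha\chi^H\mathcal L^\dagger\chi+\sum_j\frac{s}{s+k_{I,j}}|\chi_j|^2=-\sum_j\frac{k_{I,j}}{s+k_{I,j}}\chi_j^Hk_{p,j}i_{D,j}.$$

The right side has modulus at most $h|\chi|^2$. Every term on the left lies in the closed first quadrant. The modulus of their sum is therefore at least $1/\sqrt2$ times the sum of their moduli. Using $\mathbf 1^\top\chi=0$, we obtain

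$$\frac{|s|}{\alpha\lambda_{\max}(\mathcal L)}+\frac{|s|}{|s|+\bar k_I}\le\sqrt2\,h.$$

This contradicts (13), because $|s|>\sigma$.

The restricted linearization is thus Hurwitz, and local exponential stability follows. $\blacksquare$

## APPENDIX C: PROOF OF THEOREM 3

*(i)* By symmetry, every $\delta^*=\theta\mathbf 1$ is an equilibrium angle vector, with $\chi^*=k_I\delta^*+k_pi_D(\delta^*)$. Perturbations with opposite values at the two buses form an invariant subspace. On it, each inverter sees the impedance

$$R'+\mathbf jX'=\Big(g-\mathbf jb+\frac2{R_e+\mathbf j\omega_0L_e}\Big)^{-1}.$$

The linearization of (5) becomes $tT(\theta)\mathbf e=(K+X'+R'J)i$. Thus $F$ acts on this subspace as the scalar

$$\varphi(\theta)=\frac{(x+n_q+X')\cos\theta-(r+R')\sin\theta}{(x+X')(x+n_q+X')+(r+R')^2}.\tag{20}$$

First take $L_e=0$ and $2/R_e=b\cot(\hat\theta/2)-g$, which is positive by hypothesis. Then

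$$R'=\frac{\sin\hat\theta}{2b},\qquad X'=\frac{1-\cos\hat\theta}{2b}.$$

By (14), $\varphi(\hat\theta)=0$. Moreover, $\varphi$ is strictly decreasing on $[0,\pi/2]$. We can therefore choose $\theta\in(\hat\theta,\hat\theta+\varepsilon)$ such that $-k_I<V_nk_p\varphi(\theta)<0$. These inequalities persist for a small $L_e>0$, which we now fix.

Let $\mathcal G(s)$ be the transfer function from $\tilde\chi_1$ to $\tilde\delta_1$ on this subspace, with the secondary loop open. In all three models,

$$\mathcal G(0)=(k_I+V_nk_p\varphi)^{-1}>k_I^{-1}.$$

In the static model $\mathcal G$ is constant. In the angle model it equals $(s+k_I+V_nk_p\varphi)^{-1}$. In the full model it is proper, and it is stable by (19) with $\chi=0$, an argument that does not use (8).

In each case $\mathcal G$ is continuous and bounded on $[0,\infty)$. The function $s+2\alpha(1-k_I\mathcal G(s))$ is negative at zero and tends to infinity. It has a positive root, which is an eigenvalue of the closed loop.

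*(ii)* We construct a lossless network first and then add losses.

Let $\hat k_p,\hat k_I$ be the $2\times2$ diagonal matrices of the two gain pairs. Put $d=[1\ \,{-1}]^\top$ and $D=\operatorname{diag}(\nu_1,\nu_2)$, and define

$$\Theta=d^\top D\hat k_I\Big(\mathbf I+\frac{\mathbf 1\mathbf 1^\top}{2\mu}\Big)D\hat k_p^{-1}d.$$

For $\nu_k=\sqrt{k_{p,k}/k_{I,k}}$, direct evaluation gives

$$\mu\Theta=1+2\mu-\tfrac12(\lambda+\lambda^{-1})<0.$$

By continuity and homogeneity, we can fix positive integers $\nu_1,\nu_2$ with $\Theta<0$.

Take $2m$ copies of the complete bipartite graph with $\nu_1$ buses of type 1 and $\nu_2$ buses of type 2. Give their lines reactance $1/m$. Call $m$ of the copies positive and the others negative. Join every two buses that differ in both type and sign by a line of reactance $m^3$. The resulting graph is connected. A bus of type $k$ receives the $k$th gain pair and the parameters $x_j=m\nu_k$, $b_j=\mu/(m\nu_k)$.

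Without losses,

$$F(0)^{-1}=X:=\operatorname{diag}(x_j)+\big(\operatorname{diag}(b_j)+\mathcal B\operatorname{diag}(\omega_0L_e)^{-1}\mathcal B^\top\big)^{-1}.$$

This matrix is symmetric positive definite. Hence $\mathcal M(0)$ is well defined, and $\mathcal M(0)^{-1}=\mathbf I+V_n^{-1}k_IXk_p^{-1}$.

Consider the vectors that equal $u_k$ at positive buses of type $k$ and $-u_k$ at negative buses of type $k$. On this two-dimensional subspace, the Laplacian of the lines within the copies acts as $\nu_1\nu_2D^{-1}dd^\top$. The Laplacian of the added lines acts as $m\nu_1\nu_2D^{-1}\mathbf 1\mathbf 1^\top$. The subspace is therefore invariant under $\mathcal L$, $X$ and $\mathcal M(0)$. Denoting the restrictions by hats,

$$\hat{\mathcal L}^{-1}=\frac{dd^\top+m^{-1}\mathbf 1\mathbf 1^\top}{4\nu_1\nu_2}\,D,$$

$$\frac{\hat X}{m}=\Big[\mathbf I+\big(\mu\mathbf I+\nu_1\nu_2(m^2dd^\top+m^{-1}\mathbf 1\mathbf 1^\top)\big)^{-1}\Big]D\;\longrightarrow\;\Big(\mathbf I+\frac{\mathbf 1\mathbf 1^\top}{2\mu}\Big)D$$

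as $m\to\infty$. It follows that

$$m^{-1}\operatorname{tr}\big((\hat{\mathcal L}\hat{\mathcal M})^{-1}\big)\longrightarrow\frac{\Theta}{4\nu_1\nu_2V_n}<0.$$

Fix $m$ so large that this trace is negative. Then $-\mathcal L\mathcal M(0)$ has an eigenvalue with positive real part.

To add losses, take a small $\eta>0$ and set

$$R_e=\eta,\qquad g_j=\frac{\eta}{k_{p,j}},\qquad r_j=\frac{x_jg_j}{b_j},\qquad n_{q,j}=\frac{\eta-r_jg_j}{b_j}.$$

All these values are positive, because $r_jg_j=O(\eta^2)$. Any $g_j,b_j>0$ can be realized in (2) with positive parameters by taking $G_j,C_j$ small. By continuity, the unstable eigenvalue persists.

At $\delta=0$, equations (5) have the solution

$$v_j=v\mathbf e,\qquad i_j=v\,[g_j\ \,{-b_j}]^\top,\qquad f_e=0,\qquad v=\frac{V_n}{1+\mu+\eta}.$$

Thus $k_pi_D=\eta v\mathbf 1$, and $(\delta^*,\chi^*)=(0,\eta v\mathbf 1)$ is an equilibrium. It is unstable in the static model for every $\alpha>0$.

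Finally, $\alpha\zeta$ is an eigenvalue of the linearized angle model whenever

$$\det\Big(\zeta\mathbf I+\mathcal L-\mathcal Lk_I\big(\alpha\zeta\mathbf I+k_I+V_nk_pF(0)\big)^{-1}\Big)=0.$$

As $\alpha\to0$, this function of $\zeta$ converges locally uniformly to $\det(\zeta\mathbf I+\mathcal L\mathcal M(0))$. By Hurwitz's theorem, it has a zero with positive real part for all small $\alpha>0$. $\blacksquare$

## REFERENCES

[1] Y. Ojo, J. D. Watson, K. Laib and I. Lestas, "A distributed scheme for voltage and frequency control and power sharing in inverter based microgrids," arXiv:2109.10956.

[2] J. W. Simpson-Porco, F. Dörfler and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, vol. 49, 2013.

[3] E. Weitenberg, C. De Persis and N. Monshizadeh, "Exponential convergence under distributed averaging integral frequency control," arXiv:1608.03798.

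[4] C. De Persis and N. Monshizadeh, "Bregman storage functions for microgrid control," arXiv:1510.05811.

[5] J. W. Simpson-Porco, "On stability of distributed-averaging proportional-integral frequency control in power systems," arXiv:2003.04461.

[6] C.-Y. Chang and W. Zhang, "Distributed control of inverter-based lossy microgrids for power sharing and frequency regulation under voltage constraints," arXiv:1501.05890.

[7] V. Khatana, S. Chakraborty and M. V. Salapaka, "Large-signal stability analysis of optimization-based secondary control for distributed energy resources," arXiv:2607.18500.

[8] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part I," arXiv:2609.07315.

[9] A. Gorbunov, Y. Chen, P. Vorobev, J. Ma and G. Verbic, "Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids," arXiv:2602.09150.

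[10] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[11] M. Tucci, L. Meng, J. M. Guerrero and G. Ferrari-Trecate, "A consensus-based secondary control layer for stable current sharing and voltage balancing in DC microgrids," arXiv:1603.03624.

[12] W. G. Strang, "Eigenvalues of Jordan products," *Amer. Math. Monthly*, vol. 69, 1962.
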